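\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Mb}{\overline{\mathsf{M}}}
\newcommand{\prox}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FA}{\texttt{FedAvg}}
\newcommand{\FP}{\texttt{FedProx}}
\newcommand{\FM}{\texttt{FedMGDA+}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}

\title{Federated Averaging Meets the Proximal Average:\\ A Factor of Four, and No Objective Does Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated averaging (\FA) with several local steps does not minimize the average loss of its users, and beyond special losses such as quadratics it is not known what it minimizes instead. Hu, Shaloudegi, Zhang and Yu suggested that the answer is a proximal average. We determine how far this is true. For arbitrarily heterogeneous smooth convex users, any number $k$ of local steps and any local step size $\gamma\le 1/L$, every fixed point of \FA{} minimizes the proximal average with parameter $(k-1)\gamma$ within a factor smaller than $4$. The worst-case factor is $4-(16+o(1))/\ln k$. No other objective describes \FA{} better: every isometry-invariant way of replacing the losses by surrogates that vanish exactly at their minimizers incurs a factor of at least $4-o(1)$. The guarantee also holds after finitely many rounds and under user sampling, where the factor stays bounded with two users per round but is of order $\log^2k$ with one. As consequences, we obtain a bound for \FA{} with fine-tuning that needs no similarity or growth condition, and we identify the multi-objective problem that \FM{} approximately solves with multiple local updates.
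\end{abstract}

\section{Introduction}\label{sec:intro}

Federated learning (\texttt{FL}) trains one model on data held by many users. Its basic algorithm, \FA{} \citep{mcmahan}, lets each selected user take $k$ gradient steps of size $\gamma$ and then averages the results. For $k>1$ the fixed points of this procedure need not minimize the average loss \citep{pathak}. Most of the theory treats the discrepancy as an error, to be controlled by making $k\gamma$ small or by assuming that users are similar. In practice $k\gamma$ is often large and users differ widely. Even so, \FA{} performs well \citep{wang22}, especially as a starting point for fine-tuning \citep{jiang}. This raises the question of what the algorithm optimizes in that regime.

\citet[\S3]{hu} proposed an answer. They noticed that $k=1$ and $k=\infty$ correspond to the two ends of the family of \emph{proximal averages} $\A^\eta$, $0\le\eta\le\infty$, and suggested that each intermediate $k$ corresponds to some intermediate $\eta$. They expected a similar proxy problem to govern their multi-objective algorithm \FM{} when it uses several local updates, and left the analysis open. An exact correspondence is too much to hope for, because the \FA{} update is in general not the gradient of any function \citep{rush}.

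In this work we show that for convex users their proposal holds up to a universal constant, and that no competing description has a better constant. Our contributions are the following.
\begin{itemize}
\item In \S\ref{sec:key}, we show that the displacement produced by any number of local steps satisfies the gradient inequality of a Moreau envelope, up to a factor $C_k<4$.
\item In \S\ref{sec:main}, we prove that \FA{} minimizes $\A^{(k-1)\gamma}$ within the factor $C_k$, with no assumption on heterogeneity (Theorem~\ref{thm:1a}). We give finite-round bounds under user sampling and gradient noise (Theorems~\ref{thm:1b} and~\ref{thm:1c}). We also show that the rest points of \FM{} approximate the Pareto front of the Moreau envelopes, user by user (Theorem~\ref{thm:2}).
\item In \S\ref{sec:lower}, we prove that the constant $4$ is sharp (Theorem~\ref{thm:3a}) and that changing the objective cannot lower it (Theorem~\ref{thm:3b}). The competing objectives may be nonconvex, discontinuous or uncomputable.
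\end{itemize}
Earlier work is reviewed in \S\ref{sec:related}, notation is fixed in \S\ref{sec:setup}, and \S\ref{sec:con} lists what remains open.

\section{Related Work}\label{sec:related}

Analyses of \FA{} against the average loss contain an error term that grows with $k\gamma$ and with a measure of heterogeneity; see \citet{khaled20}, \citet{woodworth}, \citet{wang22} and, recently, \citet{patel}. The fixed points and their bias were studied by \citet{pathak}, \citet{malinovsky}, \citet{malek} and \citet{mangold}, and the trade-off between bias and speed by \citet{wang26}. We change the objective against which \FA{} is measured, and the resulting approximation factor is independent of heterogeneity, dimension and condition number.

The closest results are exact descriptions for special losses. \citet{charles} showed that for quadratics \FA{} is gradient descent on an explicit surrogate. \citet{rush} extended this to losses whose iterated gradient steps remain gradient fields, and gave examples where that property fails. Our results cover all smooth convex losses. Theorem~\ref{thm:3b} is inspired by \citet{baillon}, who proved that cycles of periodic projections minimize no universal objective. Here the algorithm is different, and we rule out approximate descriptions down to the optimal constant.

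The proximal average was developed by \citet{bglw} and brought to optimization algorithms by \citet{yu}. \FP{} \citep{li} with exact local solves minimizes it, as \citet{hu} pointed out. Equivalent problems serve as objectives for personalized \texttt{FL} \citep{hanzely,dinh} and meta-learning \citep{denevi}. Those works design their updates around the regularized problem, whereas we analyze unmodified local training. \citet{mishchenko} view first-order meta-learning as inexact gradient descent on Moreau envelopes when the inner step size is small. \citet{khodak} analyze a method that, like Reptile \citep{nichol}, moves toward the last local iterate, under a quadratic growth condition. \FA{} with fine-tuning has been analyzed in linear models by \citet{collins} and \citet{cheng}.

Two tools are borrowed. With its constant $\theta_k$ replaced by $1$, inequality \eqref{eq:key} below is the classical estimate for the proximal point method \citep{guler}. \citet{khaled25} also exploit its squared displacement term, for users with identical data. Building a convex function from prescribed values and subgradients is standard in performance estimation \citep{taylor}.

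\section{Problem Setup}\label{sec:setup}

There are $m$ users, with weights $\lambda$ in the simplex $\Delta$. \emph{Throughout, each $f_i:\RR^d\to\RR$ is convex, has a $(1/\gamma)$-Lipschitz gradient, and satisfies $\inf f_i=0$.} For $L$-smooth losses the second condition is just $\gamma\le1/L$. The third is a normalization of losses that are bounded below. Adding nonnegative constants would only make the multiplicative upper bounds easier to satisfy. Local training is the map
\[
T_i=(\mathrm{Id}-\gamma\nabla f_i)^k,\qquad\text{and we write }\tau=k\gamma .
\]
With full participation, \FA{} is the iteration $w_{t+1}=\sum_i\lambda_iT_iw_t$.

The Moreau envelope of $f$ is $\M_f^\eta(w)=\min_y f(y)+\frac1{2\eta}\|y-w\|^2$, and $\prox_f^\eta(w)$ denotes the minimizer. The proximal average and the averaged envelope are
\begin{equation}\label{eq:pa}
\A^\eta(w)=\inf_{\sum_i\lambda_iy_i=w}\ \sum_i\lambda_i\Big[f_i(y_i)+\frac{\|y_i-w\|^2}{2\eta}\Big],
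\qquad \Mb^\eta(w)=\sum_i\lambda_i\M_{f_i}^\eta(w).
\end{equation}
For $\eta=0$ we set $\M_f^0=f$ and $\A^0=\sum_i\lambda_if_i$. We have $\Mb^\eta\le\A^\eta$, and the two functions have the same infimum and the same minimizers. They are small at $w$ when every user has a good model close to $w$. \emph{An omitted superscript means $\eta=(k-1)\gamma$}:
\[
\M_i=\M_{f_i}^{(k-1)\gamma},\qquad \Mb=\Mb^{(k-1)\gamma},\qquad \A=\A^{(k-1)\gamma},\qquad \A^*=\inf\A .
\]

We use the following standard representation \citep[Theorem 18.15]{bc}. A convex function $f$ has a $(1/\gamma)$-Lipschitz gradient if and only if $f=\M_h^\gamma$ for a closed proper convex function $h$. In that case
\begin{equation}\label{eq:h}
\mathrm{Id}-\gamma\nabla f=\prox_h^\gamma,\qquad \M_f^\eta=\M_h^{\eta+\gamma},
\end{equation}
and $f$ and $h$ have the same infimum and minimizers. Let $h_i\ge0$ be the function associated with $f_i$, so that $\M_i=\M_{h_i}^\tau$. If $\sum_i\lambda_ix_i=w$ and $a\ge\gamma$, then
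\begin{equation}\label{eq:Aupper}
\A^{a-\gamma}(w)\le\sum_i\lambda_i\Big[h_i(x_i)+\frac{\|x_i-w\|^2}{2a}\Big].
\end{equation}
To see this, take $y_i=w+(1-\gamma/a)(x_i-w)$ in \eqref{eq:pa} and use $f_i(y_i)\le h_i(x_i)+\|x_i-y_i\|^2/(2\gamma)$.

The arithmetic average admits no constant-factor guarantee. Take $\gamma=1$, equal weights, $f_1(w)=w^2/2$ and $f_2(w)=(w-1)^2/(2k)$. The fixed point is $w=q/(1+q)>1/3$, where $q=1-(1-1/k)^k$. Thus $\A^0(w)\ge1/36$, while $\A^0(0)=1/(4k)$.

\section{Local Updates as Approximate Gradients}\label{sec:key}

Define
\[
H_k=\sum_{j=1}^k\frac1{2j-1},\qquad\theta_k=1+\frac1{H_k}\in(1,2],\qquad C_k=\frac4{\theta_k^2}.
\]
Then $C_1=1$, $C_2<1.31$, $C_{10}<1.86$, $C_{100}<2.36$, and $C_k$ increases to $4$.

\begin{lemma}\label{lem:key}
Fix a user $i$ and a point $w$. Let $x=T_iw$ and $D=x-w$. For all $y,z\in\RR^d$,
\begin{align}
h_i(x)+\frac{\theta_k}{2\tau}\|D\|^2&\le h_i(y)+\frac1\tau\ip{D}{y-w},\label{eq:key}\\
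h_i(x)+\frac{\theta_k}{4\tau}\|D\|^2&\le\M_{h_i}^{\theta_k\tau/2}(z)+\frac1\tau\ip{D}{z-w},\label{eq:bi}\\
\M_i(w)\le h_i(x)+\frac1{2\tau}\|D\|^2&\le C_k\M_i(z)+\frac2{\theta_k\tau}\ip{D}{z-w}.\label{eq:grad}
\end{align}
\end{lemma}

\begin{proof}
Let $w=x_0,x_1,\dots,x_k=x$ be the local iterates and $d_j=x_j-x_{j-1}$. By \eqref{eq:h}, $-d_j/\gamma\in\partial h_i(x_j)$, so
\begin{equation}\label{eq:sub}
\gamma h_i(y)\ge\gamma h_i(x_j)+\ip{d_j}{x_j-y}.
\end{equation}
Taking $y=x_{j-1}$ shows that $\gamma h_i$ drops by at least $\|d_j\|^2$ in step $j$. Hence $\gamma h_i(x_j)\ge\gamma h_i(x)+\sum_{l>j}\|d_l\|^2$. Also $\sum_j\ip{d_j}{x_j-w}=\frac12\|D\|^2+\frac12\sum_j\|d_j\|^2$. Summing \eqref{eq:sub} over $j$ therefore gives
\[
\tau h_i(y)+\ip D{y-w}\ge\tau h_i(x)+\frac12\|D\|^2+\frac12\sum_{j=1}^k(2j-1)\|d_j\|^2 .
\]
By Cauchy--Schwarz the last sum is at least $\|D\|^2/H_k$, which proves \eqref{eq:key}.

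For \eqref{eq:bi}, insert $\ip D{y-z}\le\frac{\theta_k}4\|D\|^2+\frac1{\theta_k}\|y-z\|^2$ into \eqref{eq:key} and minimize over $y$. For \eqref{eq:grad}, recall that $h_i\ge0$ and $\theta_k\le2$. The left side of \eqref{eq:bi} is thus at least $\frac{\theta_k}2\big[h_i(x)+\frac1{2\tau}\|D\|^2\big]$, and $\M_{h_i}^{\theta_k\tau/2}\le\frac2{\theta_k}\M_{h_i}^\tau$.
\end{proof}

If $C_k$ were $1$, inequality \eqref{eq:grad} would say that the update is a multiple of $-\nabla\M_i(w)$. That is false in general. What matters is that the linear term is exact and has the same coefficient for every user, so it cancels whenever the updates cancel.

\section{\texttt{FL} as Proximal Averaging}\label{sec:main}

We now state the guarantees. The proofs of all theorems are in Appendix~\ref{sec:proofs}.

\paragraph{Fixed points.}
\begin{thm}{1a}\label{thm:1a}
Let $w=\sum_i\lambda_iT_iw$. Then
\[
\A(w)\le C_k\,\A^* .
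\]
Moreover, $\A^{\eta_+}(w)\le\inf\A^{\eta_-}$, where $\eta_+=2\tau/\theta_k-\gamma$ and $\eta_-=\theta_k\tau/2-\gamma\ge0$.
\end{thm}

The second statement loses nothing in value and moves the factor into the parameter, since $(\eta_++\gamma)/(\eta_-+\gamma)=C_k$. It is unaffected by adding constants to the losses. For $k=1$, both statements say that $w$ minimizes the arithmetic average. For general $k$, the theorem says that \FA{} is within a factor of four of \FP{} on the objective that \FP{} minimizes.

\paragraph{Finitely many rounds and user sampling.}
Suppose that each round draws $s$ users independently from $\lambda$, and that $w_{t+1}$ is the plain average of their models. We let $s=\infty$ stand for full participation. The next result does not require a fixed point to exist.

\begin{thm}{1b}\label{thm:1b}
Let $z$ minimize $\A$, let $\chi=\theta_k-1/s$, and let $\bar w_R=\frac1R\sum_{t=1}^Rw_t$. Then
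\[
\EE\,\Mb(\bar w_R)\le\Big(1+\frac1{sR}\Big)\Big[\frac4{\chi^2}\,\A^*+\frac{\|w_0-z\|^2}{\chi\,k\gamma R}\Big].
\]
For $s=\infty$, the left side can be replaced by $\A(\bar w_R)$.
\end{thm}

No step size decays, and no sampling variance appears in the bound. Apart from a vanishing correction, sampling only changes $\chi$. For $s\ge2$ we have $4/\chi^2<4s^2/(s-1)^2\le16$ for every $k$. For $s=1$ nothing is averaged, and the factor is $4H_k^2\sim\ln^2k$. Theorem~\ref{thm:3a} shows that this growth is real. The proof uses only unbiasedness and a variance bound, so it also covers equal weights with uniform sampling without replacement.

\paragraph{Gradient noise and fine-tuning.}
Now let the local steps use conditionally unbiased stochastic gradients with variance at most $\sigma^2$, independently across the $s$ draws. Let $\hat x_i(w)$ be the average of the $k$ local iterates that user $i$ produces from $w$. This is the model it obtains by fine-tuning $w$.

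\begin{thm}{1c}\label{thm:1c}
For $2\le s<\infty$ and every $z\in\RR^d$,
\[
\frac1R\sum_{t=0}^{R-1}\sum_i\lambda_i\,\EE f_i\big(\hat x_i(w_t)\big)\le\A^{(1-1/s)k\gamma}(z)+\frac{\|w_0-z\|^2}{2k\gamma R}+\gamma\sigma^2 .
\]
\end{thm}

After fine-tuning, therefore, the proximal average appears with coefficient one. For example, suppose the losses are $L$-smooth with minimizers $y_i$. Put $z=\sum_i\lambda_iy_i$ and
\[
\rho^2=\frac s{s-1}\sum_i\lambda_i\|y_i-z\|^2+\frac{\|w_0-z\|^2}R .
\]
With $\gamma=\min\{1/L,\ \rho/(\sigma\sqrt{2k})\}$, the bound is at most $L\rho^2/(2k)+\sigma\rho\sqrt{2/k}$. For large $R$ this is, up to a constant, the standard guarantee for SGD started at the unknown center of the users' optima.

\paragraph{The proxy problem of \FM.}
Let $D_i(w)=T_iw-w$. With full-batch local steps, \FM{} has the form
\begin{equation}\label{eq:mgda}
w_{t+1}=w_t+\alpha_t\sum_i\lambda_{t,i}\frac{D_i(w_t)}{\|D_i(w_t)\|},\qquad\lambda_t\in\Delta,
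\end{equation}
with the convention $0/0=0$. The weights $\lambda_t$ are supported on the participants and solve a minimum-norm problem. Call $w$ a \emph{rest point} if $0$ is a convex combination of the $D_i(w)$. These are the points at which \FM{} stops under full participation and unconstrained weights.

\begin{definition}
A point $w$ is \emph{$C$-Pareto optimal} for $(\M_1,\dots,\M_m)$ if no $z$ satisfies $C\,\M_i(z)<\M_i(w)$ for all $i$.
\end{definition}

\begin{thm}{2}\label{thm:2}
\begin{enumerate}
\item[(i)] Every rest point is $C_k$-Pareto optimal.
\item[(ii)] If the $f_i$ are strongly convex, then for every $z$ there is a rest point $w$ with $\M_i(w)\le C_k\M_i(z)$ for all users $i$ simultaneously.
\item[(iii)] Run \eqref{eq:mgda} with arbitrary participants and weights, $\alpha_t\ge0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. For every $z$, some user satisfies $\liminf_t\M_i(w_t)\le C_k\M_i(z)$. In particular, if the iterates converge, their limit is $C_k$-Pareto optimal.
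\end{enumerate}
\end{thm}

Parts (i) and (ii) say that the rest points and the Pareto front of the envelopes approximate each other within the factor $C_k$. This supplies the proxy problem that \citet{hu} asked for. Their Theorem 1b needs the local step size to vanish, whereas here it is constant. Part (iii) does not assert that subsampled \FM{} converges.

\section{No Objective Does Better}\label{sec:lower}

We first show that the analysis is sharp for the proximal average.

\begin{thm}{3a}\label{thm:3a}
Let $n\ge1$, $k\ge(2n-1)H_n$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] For every $0<C<C_n$, there are two equally weighted users on $\RR^3$ and a fixed point $w$ of \FA{} such that $\A(w)>C\A^*$ and $w$ is not $C$-Pareto optimal.
\item[(ii)] For every $0<C<H_n^2$, there are two equally weighted users on $\RR^3$ and a starting point such that, with $s=1$, every convex combination $w$ of the iterates satisfies $\Mb(w)>C\A^*$.
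\end{enumerate}
\end{thm}

For large $k$ we may take $n=\lfloor k/(2H_k)\rfloor$, and then both $H_n$ and $H_k$ are $(\frac12+o(1))\ln k$. Hence the best factor in Theorem~\ref{thm:1a} is $4-(16+o(1))/\ln k$. With one user per round, the best limiting factor is $\Theta(\log^2k)$.

In the example for (i), two users pull in opposite vertical directions. Far away horizontally, their sets of minimizers are about half as far apart. Each local trajectory drifts first away from that region and then toward it. The two drifts cancel exactly, so the server receives no sign that a better model exists.

One might suspect that the factor reflects a poor choice of objective. To exclude this, we allow almost any alternative.

\begin{definition}\label{def:proxy}
A \emph{proxy} on $\RR^d$ assigns a number $\Phi(f,w)\in[0,\infty)$ to each loss $f$ as in \S\ref{sec:setup} and each $w\in\RR^d$, such that
\begin{enumerate}
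\item[(a)] $\Phi(f\circ U,w)=\Phi(f,Uw)$ for every isometry $U$ of $\RR^d$;
\item[(b)] $\Phi(f,w)=0$ if and only if $w$ minimizes $f$.
\end{enumerate}
\end{definition}

\FA{} itself has the symmetry in (a). Condition (b) excludes trivial answers such as constants. A proxy may depend on $k$, on $\gamma$, and on the whole function $f$. Examples are $f(w)$, any $\M_f^\eta(w)$, and any positive power of the length of the local update.

\begin{thm}{3b}\label{thm:3b}
For every $1\le C<4$ there are $d$ and $k_0$ with the following property. For all $k\ge k_0$, all $\gamma>0$ and every proxy $\Phi$ on $\RR^d$, there are at most four users, weights $\lambda$, a fixed point $w$ of \FA{} and a point $z$ such that
\[
\sum_i\lambda_i\Phi(f_i,w)>C\sum_i\lambda_i\Phi(f_i,z).
\]
\end{thm}

The proxy $\M_f^{(k-1)\gamma}(w)$ achieves the factor $4$ for every $k$, by Theorem~\ref{thm:1a}. Thus $4$ is exactly the smallest factor, uniform in $k$ and $d$, within which \FA{} minimizes an average of proxies.

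\section{Conclusion}\label{sec:con}

For smooth convex users, \FA{} minimizes a proximal average within a factor of four, however different the users are and however long they train. No proxy gives a better uniform factor. The inequality behind this result also controls user sampling, fine-tuning and the rest points of \FM. We have not determined the exact factor for a fixed $k\ge2$, nor the sharp constant for a finite cohort size. Convexity is used throughout, and a counterpart for nonconvex models remains open.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:1a}]
Put $x_i=T_iw$, so that $\sum_i\lambda_i(x_i-w)=0$. Average the second inequality of \eqref{eq:grad} over the users. The linear terms cancel, and \eqref{eq:Aupper} with $a=\tau$ gives
\[
\A(w)\le\sum_i\lambda_i\Big[h_i(x_i)+\frac{\|x_i-w\|^2}{2\tau}\Big]\le C_k\Mb(z)\qquad\text{for all }z .
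\]
Take the infimum over $z$. In the same way, \eqref{eq:bi} and \eqref{eq:Aupper} with $a=2\tau/\theta_k$ give $\A^{\eta_+}(w)\le\Mb^{\eta_-}(z)$ for all $z$. Here $\eta_-\ge0$ because $k\theta_k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1b}]
Note that $0<\chi\le2$. Let $y_i=\prox_{h_i}^\tau(z)$ and $W=\sum_i\lambda_i\|y_i-z\|^2$. Since $z$ minimizes $\Mb$ and $\nabla\M_i(z)=(z-y_i)/\tau$,
\[
\sum_i\lambda_iy_i=z,\qquad\sum_i\lambda_ih_i(y_i)+\frac W{2\tau}=\A^* .
\]
For round $t$ define
\[
x_{t,i}=T_iw_t,\quad\mu_t=\sum_i\lambda_ix_{t,i},\quad V_t=\sum_i\lambda_i\|x_{t,i}-\mu_t\|^2,\quad q_t=\sum_i\lambda_ih_i(x_{t,i}).
\]
Average \eqref{eq:key} with $y=y_i$, and split each quadratic term into its mean and its fluctuation:
\begin{multline}\label{eq:avg}
q_t+\frac{\theta_k}{2\tau}\big(V_t+\|\mu_t-w_t\|^2\big)\le\sum_i\lambda_ih_i(y_i)\\
+\frac1\tau\sum_i\lambda_i\ip{x_{t,i}-\mu_t}{y_i-z}+\frac1\tau\ip{\mu_t-w_t}{z-w_t}.
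\end{multline}
Let $\EE_t$ denote expectation given the past. The next iterate has conditional mean $\mu_t$, and $\EE_t\|w_{t+1}-\mu_t\|^2\le V_t/s$. With $\delta_t=\|w_t-z\|^2-\EE_t\|w_{t+1}-z\|^2$, it follows that
\begin{equation}\label{eq:tele}
2\ip{\mu_t-w_t}{z-w_t}-\|\mu_t-w_t\|^2=\|w_t-z\|^2-\|\mu_t-z\|^2\le\delta_t+\frac{V_t}s .
\end{equation}
Also $\sum_i\lambda_i\ip{x_{t,i}-\mu_t}{y_i-z}\le\chi V_t/4+W/\chi$. Substituting both bounds into \eqref{eq:avg} and using $\theta_k\ge1$ yields
\[
q_t+\frac{\chi V_t}{4\tau}\le\sum_i\lambda_ih_i(y_i)+\frac W{\chi\tau}+\frac{\delta_t}{2\tau}\le\frac2\chi\A^*+\frac{\delta_t}{2\tau}.
\]
Multiply by $2/\chi\ge1$, use $q_t\ge0$, and telescope:
\begin{equation}\label{eq:sum}
\frac1R\sum_{t=0}^{R-1}\EE\Big[q_t+\frac{V_t}{2\tau}\Big]\le\frac4{\chi^2}\A^*+\frac{\|w_0-z\|^2}{\chi\tau R}.
\end{equation}

Let $\bar x_i$ and $\bar\mu$ be the averages of $x_{t,i}$ and $\mu_t$ over $0\le t<R$. By convexity,
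\[
\Mb(\bar w_R)\le\sum_i\lambda_i\Big[h_i(\bar x_i)+\frac{\|\bar x_i-\bar w_R\|^2}{2\tau}\Big]\le\frac1R\sum_{t<R}\Big[q_t+\frac{V_t}{2\tau}\Big]+\frac{\|\bar w_R-\bar\mu\|^2}{2\tau}.
\]
The vectors $w_{t+1}-\mu_t$ are martingale differences, so $\EE\|\bar w_R-\bar\mu\|^2\le\sum_{t<R}\EE V_t/(sR^2)$. Together with \eqref{eq:sum} this proves the bound. If $s=\infty$, then $\bar w_R=\sum_i\lambda_i\bar x_i$, so by \eqref{eq:Aupper} the middle expression above also bounds $\A(\bar w_R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1c}]
Consider one local step $x^+=x-\gamma(\nabla f_i(x)+\xi)$ and a fixed point $y\in\RR^d$. Smoothness and convexity give
\begin{align*}
f_i(x^+)-f_i(y)&\le\ip{\nabla f_i(x)}{x^+-y}+\frac{\|x^+-x\|^2}{2\gamma}\\
&=\frac{\|x-y\|^2-\|x^+-y\|^2}{2\gamma}-\ip\xi{x^+-y}.
\end{align*}
The conditional expectation of $-\ip\xi{x^+-y}$ is $\gamma\EE\|\xi\|^2\le\gamma\sigma^2$. Average over the $k$ steps from $w_t$, and let $X$ be the last local iterate. By convexity,
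\[
\EE_tf_i(\hat x_i(w_t))-f_i(y)\le\frac1{2\tau}\EE_t\big[2\ip{X-w_t}{y-w_t}-\|X-w_t\|^2\big]+\gamma\sigma^2 .
\]

Fix any $y_i$ with $\sum_i\lambda_iy_i=z$, and put $W=\sum_i\lambda_i\|y_i-z\|^2$ and $\chi=1-1/s$. Now draw $i$ from $\lambda$ as well. Let $\mu_t=\EE_tX$ and $V_t=\EE_t\|X-\mu_t\|^2$, with expectations over both the user and the noise. The iterate $w_{t+1}$ is the average of $s$ independent copies of $X$, so \eqref{eq:tele} still holds. Therefore
\[
\EE_t\big[2\ip{X-w_t}{y_i-w_t}-\|X-w_t\|^2\big]\le2\,\EE_t\ip{X-\mu_t}{y_i-z}-\chi V_t+\delta_t\le\frac W\chi+\delta_t .
\]
Telescoping bounds the left side of the theorem by
\[
\sum_i\lambda_if_i(y_i)+\frac W{2\chi\tau}+\frac{\|w_0-z\|^2}{2\tau R}+\gamma\sigma^2 .
\]
The infimum of the first two terms over the $y_i$ is $\A^{\chi\tau}(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(i) If $\sum_i\lambda_iD_i(w)=0$ with $\lambda\in\Delta$, then \eqref{eq:grad} gives
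\begin{equation}\label{eq:walras}
\sum_i\lambda_i\big[\M_i(w)-C_k\M_i(z)\big]\le0\qquad\text{for every }z .
\end{equation}
Hence the brackets cannot all be positive.

(ii) Each $T_i$ is now a contraction. So $\sum_i\lambda_iT_i$ has a unique fixed point $w_\lambda$, which is a rest point and depends continuously on $\lambda\in\Delta$. Put $e_i(\lambda)=\M_i(w_\lambda)-C_k\M_i(z)$, $e_i^+=\max\{e_i,0\}$ and $S=\sum_ie_i^+$. As in \citet{nash}, apply Brouwer's theorem to the map $\lambda\mapsto(\lambda+e^+(\lambda))/(1+S(\lambda))$ on $\Delta$. At a fixed point, $S\lambda_i=e_i^+$ for all $i$. If $S>0$, then $\sum_i\lambda_ie_i=\sum_i(e_i^+)^2/S>0$, contradicting \eqref{eq:walras}. So $S=0$, which is the claim.

(iii) Suppose that $\liminf_t\M_i(w_t)>C_k\M_i(z)$ for every $i$. Then there is $c>0$ such that, for all $i$ and all large $t$,
\[
\M_i(w_t)-C_k\M_i(z)\ge c\sqrt{\M_i(w_t)}>0 .
\]
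Taking $z=w$ in \eqref{eq:grad} shows that $\|D_i(w)\|^2\le2\tau C_k\M_i(w)$ for every $w$. Applying \eqref{eq:grad} again with the given $z$, we find $c'>0$ such that $D_i(w_t)\ne0$ and $\ip{D_i(w_t)}{z-w_t}\ge c'\|D_i(w_t)\|$ for all $i$ and all large $t$. For these $t$,
\[
\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2c'\alpha_t+\alpha_t^2 .
\]
This is impossible, since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.
\end{proof}

Both lower bounds use one construction. It makes \eqref{eq:key} nearly tight along a chain of widely separated starting points. We write points of $\RR^{V+1}\times\RR$ as pairs, with the last coordinate vertical, and let $e_0,\dots,e_V$ be the standard basis of $\RR^{V+1}$.

\begin{lemma}\label{lem:build}
Let $V\ge1$, $r_0,\dots,r_{V-1}>0$ and $r_V\ge0$. Choose an integer $n_v\ge1$ whenever $r_v>0$, and set $n_V=0$ if $r_V=0$. Put
\[
d_{v,j}=\frac{r_v}{(2j-1)H_{n_v}},\qquad1\le j\le n_v .
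\]
For each $v<V$, assume that $d_{v,1}\le d_{v+1,n_{v+1}}$ if $r_{v+1}>0$, and choose a number
\begin{equation}\label{eq:cost}
c_v>\tfrac12\theta_{n_v}r_v^2-r_vr_{v+1}.
\end{equation}
Let $p_v=(\Lambda e_v,0)$. For all large $\Lambda$ there is a convex function $h:\RR^{V+1}\times\RR\to[0,\infty)$ with the following properties, where limits refer to $\Lambda\to\infty$.
\begin{enumerate}
\item[(a)] Applying $\prox_h^1$ to $p_v$ a total of $n_v$ times gives a zero $x_v$ of $h$, and $x_v-p_v\to(0,r_v)$.
\item[(b)] $\ip{x_v-p_v}{p_{v+1}-p_v}=c_v$ for $v<V$. If $V=1$ and $c_0=0$, then $x_0-p_0=(0,r_0)$.
\item[(c)] $h(x)\ge\ip g{x_0-x}$ for all $x$, for a vector $g\to(0,d_{0,n_0})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Vertical profiles.} Fix $v$ with $r_v>0$. Let $y_{v,j}=\sum_{l\le j}d_{v,l}$, so that $y_{v,n_v}=r_v$. Choose values $a_{v,j}$ with $a_{v,n_v}=0$ and
\begin{equation}\label{eq:values}
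d_{v,j+1}^2<a_{v,j}-a_{v,j+1}<d_{v,j}\,d_{v,j+1}\qquad(1\le j<n_v).
\end{equation}
The chord from $(y_{v,j},a_{v,j})$ to $(y_{v,j+1},a_{v,j+1})$ has slope strictly between $-d_{v,j}$ and $-d_{v,j+1}$. Since $d_{v,j}$ decreases in $j$,
\begin{equation}\label{eq:strict}
a_{v,j}-d_{v,j}(y_{v,l}-y_{v,j})<a_{v,l}\qquad(l\ne j).
\end{equation}
Taking $j=n_v$ shows that
\begin{equation}\label{eq:cone}
a_{v,l}\ge d_{v,n_v}(r_v-y_{v,l})\ge0\qquad(1\le l\le n_v).
\end{equation}
Let $Q_v=\sum_j(a_{v,j}+d_{v,j}y_{v,j})$. As the differences in \eqref{eq:values} approach their lower limits, $Q_v$ tends to
\[
\tfrac12r_v^2+\tfrac12\sum_j(2j-1)d_{v,j}^2=\tfrac12\theta_{n_v}r_v^2 .
\]
By \eqref{eq:cost}, we can therefore fix the $a_{v,j}$ so that $\epsilon_v:=(c_v-Q_v+r_vr_{v+1})/n_v>0$ for all $v<V$.

\emph{Joining the profiles.} For $u\in\{0,\dots,V\}$, define
\[
B_{v,j}(u)=\begin{cases}a_{v,j}+d_{v,j}y_{v,j}&\text{if }u=v,\\ d_{v,j}r_{v+1}-\epsilon_v&\text{if }u=v+1,\\-1&\text{otherwise.}\end{cases}
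\]
None of these numbers depends on $\Lambda$. Define steps, points and affine functions by
\begin{gather*}
g_{v,j}=\Big(\frac1\Lambda\sum_u\big[B_{v,j}(v)-B_{v,j}(u)\big]e_u,\ \ d_{v,j}\Big),\qquad x_{v,j}=p_v+\sum_{l\le j}g_{v,l},\\
\ell_{v,j}(x)=a_{v,j}-\ip{g_{v,j}}{x-x_{v,j}} .
\end{gather*}
Let $h$ be the maximum of $0$ and all the $\ell_{v,j}$, and let $x_v=x_{v,n_v}$.

\emph{The trajectories.} By construction,
\begin{equation}\label{eq:tilt}
\ip{g_{v,j}}{p_u-p_v}=B_{v,j}(v)-B_{v,j}(u),\qquad x_{u,l}-p_u\to(0,y_{u,l}).
\end{equation}
Hence $\ell_{v,j}(x_{u,l})\to B_{v,j}(u)-d_{v,j}y_{u,l}$. For $l\ge1$ and $(v,j)\ne(u,l)$, this limit is strictly smaller than $a_{u,l}$:
\begin{itemize}
\item If $u=v$, this is \eqref{eq:strict}.
\item If $u=v+1$, the limit is $d_{v,j}(r_u-y_{u,l})-\epsilon_v$. Use $d_{v,j}\le d_{u,n_u}$ and \eqref{eq:cone}.
\item Otherwise, the limit is at most $-1$.
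\end{itemize}
If $r_V=0$, we also have $\ell_{v,j}(p_V)\to B_{v,j}(V)<0$. There are finitely many such strict inequalities, so they all hold for large $\Lambda$. Then $h(x_{v,j})=a_{v,j}=\ell_{v,j}(x_{v,j})$ for $j\ge1$. Thus $-g_{v,j}\in\partial h(x_{v,j})$, which means that $x_{v,j}=\prox_h^1(x_{v,j-1})$. Moreover $h(x_v)=0$ for every $v$. This proves (a).

Summing the identity in \eqref{eq:tilt} over $j$ with $u=v+1$ gives
\[
\ip{x_v-p_v}{p_{v+1}-p_v}=Q_v-r_vr_{v+1}+n_v\epsilon_v=c_v .
\]
If $V=1$, the horizontal part of $x_0-p_0$ is $c_0e_1/\Lambda$. This proves (b). Finally, (c) is the inequality $h\ge\ell_{0,n_0}$.
\end{proof}

In the two remaining proofs we take $\gamma=1$ and $f=\M_h^1$. For another step size, use $f/\gamma$. This leaves the local iterates unchanged and multiplies all envelopes $\M_i$ by $1/\gamma$. By \eqref{eq:h}, any $k\ge n_v$ local steps on $f$ carry $p_v$ to $x_v$. For large $\Lambda$, the point $p_v$ minimizes $f$ if and only if $r_v=0$. For an isometry $U$, the local map of $f\circ U$ is $U^{-1}TU$, where $T$ is the local map of $f$.

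\begin{proof}[Proof of Theorem~\ref{thm:3a}]
Let $\beta>\theta_n/2$. Apply Lemma~\ref{lem:build} with
\[
V=1,\qquad(r_0,n_0)=(1,n),\qquad(r_1,n_1)=(\beta,1),\qquad c_0=0 .
\]
Condition \eqref{eq:cost} holds, and $d_{0,1}=1/H_n\le\theta_n/2<d_{1,1}$. We obtain $x_0=p_0+(0,1)$.

Let $f_1=f$, so that $\M_1=\M_h^k$. Fix $\xi\in(0,1]$ and put $b=\xi/(kd_{0,n})$. The assumption on $k$ gives $k\ge n$ and $b\le1$. Since $h\ge0$, property (c) implies $h(x)\ge b\ip g{x_0-x}$. Taking envelopes of both sides,
\begin{equation}\label{eq:low}
\M_1\big(x_0-(0,\xi)\big)\ge b\ip g{(0,\xi)}-\frac{kb^2}2\|g\|^2\longrightarrow\frac{\xi^2}{2k}.
\end{equation}
Since $h(x_1)=0$, we also have, for each $y\in\RR$,
\begin{equation}\label{eq:up}
\M_1\big(p_1+(0,y)\big)\le\frac{\|x_1-p_1-(0,y)\|^2}{2k}\longrightarrow\frac{(\beta-y)^2}{2k}.
\end{equation}

(i) Choose $\beta$ so that $C\beta^2<1$, and let $f_2(u,y)=f(u,-y)$. The two updates at $p_0$ are $(0,1)$ and $(0,-1)$, so $p_0$ is a fixed point. The two envelopes agree at $p_0$ and at $p_1$. By \eqref{eq:low} with $\xi=1$ and \eqref{eq:up} with $y=0$, we get $\M_i(p_0)>C\M_i(p_1)$ for both users when $\Lambda$ is large. Hence $\A(p_0)\ge\Mb(p_0)>C\,\Mb(p_1)\ge C\A^*$.

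(ii) Choose $\beta$ so that $C(2\beta-1)^2<1$, which is possible because $\theta_n-1=1/H_n$. Let $f_2(u,y)=f(u,1-y)$. This reflection exchanges $p_0$ and $x_0$. Thus $T_1$ maps both points to $x_0$, and $T_2$ maps both to $p_0$. Starting from $p_0$, every iterate is one of these two points. On the segment between them $\Mb$ is convex and symmetric, so it is smallest at the midpoint. By \eqref{eq:low} with $\xi=1/2$, its value there is at least $1/(8k)-o(1)$. By \eqref{eq:up} with $y=1/2$, we have $\A^*\le(2\beta-1)^2/(8k)+o(1)$. Taking $\Lambda$ large finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3b}]
\emph{The loss.} Choose $\beta\in(1/2,1)$ with $C\beta^2<1$, and then $N\ge1$ with
\begin{equation}\label{eq:N}
C^{N+1}\beta^{2N}<1-\beta .
\end{equation}
Let $V=N+2$ and
\begin{gather*}
r_0=1,\qquad r_v=\beta^{v-1}\ \ (1\le v\le N+1),\qquad r_{N+2}=0,\\
c_0=\beta-1,\qquad c_v=0\ \ (1\le v\le N),\qquad c_{N+1}=\beta^{2N}.
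\end{gather*}
Choose $n_{N+1},n_N,\dots,n_0$ in this order. Take each so large that $\theta_{n_v}<2\beta$ and, for $v\le N$, that $d_{v,1}=r_v/H_{n_v}\le d_{v+1,n_{v+1}}$. This is possible because $H_n\to\infty$. Then \eqref{eq:cost} holds for every $v<V$. Fix a large $\Lambda$, and let $f$ be the loss given by Lemma~\ref{lem:build}. Set $d=N+4$ and $k_0=\max_vn_v$.

Let $k\ge k_0$, let $\Phi$ be a proxy, and write $\Phi_v=\Phi(f,p_v)$. By Definition~\ref{def:proxy}(b), $\Phi_1>0$ and $\Phi_{N+2}=0$. Suppose that the conclusion of the theorem fails for $\Phi$.

\emph{Populations of copies of $f$.} Fix $w$ and $z$ at distance $\sqrt2\Lambda$, which is the distance between any two of the $p_v$. For $v<V$, choose an isometry $U_v$ with $U_vw=p_v$ and $U_vz=p_{v+1}$. Let $J$ be the isometry that fixes the line through $w$ and $z$ pointwise and reverses all directions orthogonal to it. Consider the pair of users $f\circ U_v$ and $f\circ U_v\circ J$.

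By Definition~\ref{def:proxy}(a), both users have proxy value $\Phi_v$ at $w$ and $\Phi_{v+1}$ at $z$. The components of their updates at $w$ orthogonal to $z-w$ cancel. By Lemma~\ref{lem:build}(b), their average update is therefore
\[
c_v\,\frac{z-w}{\|z-w\|^2}.
\]
Give pair $v$ total weight $\pi_v\ge0$, split equally, where $\sum_v\pi_v=1$. If $\sum_v\pi_vc_v=0$, then $w$ is a fixed point of \FA. If at most two pairs have positive weight, our supposition then gives
\begin{equation}\label{eq:cycle}
\sum_v\pi_v\Phi_v\le C\sum_v\pi_v\Phi_{v+1}.
\end{equation}

\emph{The contradiction.} For $1\le v\le N$ we have $c_v=0$, so pair $v$ alone is admissible and $\Phi_v\le C\Phi_{v+1}$. Hence $\Phi_1\le C^N\Phi_{N+1}$.

Next, give pairs $0$ and $N+1$ weights proportional to $\beta^{2N}$ and $1-\beta$, respectively. Then $\sum_v\pi_vc_v=0$. Since $\Phi_0\ge0$ and $\Phi_{N+2}=0$, inequality \eqref{eq:cycle} gives $(1-\beta)\Phi_{N+1}\le C\beta^{2N}\Phi_1$. Combining the two bounds,
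\[
(1-\beta)\Phi_1\le C^{N+1}\beta^{2N}\Phi_1 .
\]
Because $\Phi_1>0$, this contradicts \eqref{eq:N}.
\end{proof}

\end{document}
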